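# The Mode-Myriad as a Limit of Stable Likelihood Estimators: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

Gonzalez and Arce showed that, for a fixed sample and a fixed dispersion, the maximum likelihood estimator of location in symmetric α-stable noise approaches the *mode-myriad* as α → 0. We give a short proof that uses only Fourier inversion, two integrations by parts, dominated convergence, and one inequality between products. The same inequality identifies the mode-myriad itself. The proof covers every dispersion and every finite sample, with or without repeated values, and it extends to positive weights. When the formula for the mode-myriad has several solutions, the conclusion is convergence to the set of these solutions. A six-point example shows that this qualification is necessary: the stable estimator and the myriad can break a tie in opposite ways.

**Keywords and phrases:** myriad filters, mode-myriad, alpha-stable distributions, maximum likelihood, impulsive noise, Fejér kernel.

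## 1. INTRODUCTION

Symmetric α-stable distributions are a standard model for impulsive noise, with smaller values of α describing heavier tails. Likelihood methods are awkward in this model, since the densities generally have no elementary expression. The *sample myriad* avoids the difficulty by using the Cauchy likelihood and treating its scale $k$ as a tuning parameter.

The main theoretical support for this choice is due to Gonzalez and Arce [1, Proposition 2]; see also [2]. They showed that the stable maximum likelihood (ML) estimator of location, as $\alpha\to0$, obeys the same rule as the myriad does as $k\to0$. The rule selects a most repeated value in the sample and, among such values, one whose product of distances to the remaining observations is smallest.

The argument in [1] is the only proof known to us. It starts from Zolotarev's integral representation of the density [3] and extracts a remainder whose uniform convergence is asserted. It then invokes the unimodality of stable laws to confine the estimator, multiplies out the cost function, and identifies the dominant term near each observation. A separate expansion handles the myriad as $k\to0$.

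In this paper, we prove the result directly from the characteristic function, without Zolotarev's representation, the unimodality theorem, or either expansion. After fixing notation in Section 2, we show in Section 3 that the selection rule holds for any positive cost factors that are smallest at the origin and tend to $|x|$ away from it. No information about their shape near the origin is needed, and the myriad is an immediate special case. In Section 4 we check that the normalized reciprocal of the stable density is another special case, which completes the proof. Section 5 contains two complements, on ties and on weights, that the proof does not use.

The ingredients have clear precedents. The idea that multiplicities determine the order of magnitude of the cost comes from [1], and passing to limit points is the usual way to prove convergence of minimizers. Our density formula is Pólya's representation of a law with convex characteristic function as a mixture of Fejér densities [4], which Devroye used for simulation [5]. The limit we draw from it is a density version of Cressie's small-index theorem [6]. That limit can also be read from the classical integral and series formulas collected in [7, Section 2.2], none of which we need. Our contribution is the short argument that combines these ingredients, together with the example on ties.

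## 2. THE ESTIMATORS

### 2.1. Maximum likelihood in α-stable noise

Throughout, the real samples $x_1,\dots,x_N$ and the dispersion $\gamma>0$ are fixed. For $0<\alpha\le2$, the symmetric α-stable law has the integrable characteristic function $\phi(t)=e^{-\gamma|t|^\alpha}$. By Fourier inversion, its density is

$$
f_\alpha(x)=\frac1\pi\int_0^\infty\phi(t)\cos(tx)\,dt. \tag{1}
$$

This function is even and continuous. Since $\phi>0$, it satisfies

$$
f_\alpha(x)\le f_\alpha(0). \tag{2}
$$

We write $T_{\alpha,\gamma}$ for any global maximizer of $\beta\mapsto\prod_{i=1}^N f_\alpha(x_i-\beta)$.

### 2.2. The myriad and the mode-myriad

**Definition 1 (sample myriad).** For $k>0$, a sample myriad $\hat\beta_k$ is any global minimizer of $\beta\mapsto\prod_{i=1}^N[k^2+(x_i-\beta)^2]$.

For $b\in[-\infty,\infty]$, put

$$
r(b)=\#\{i:x_i=b\},\qquad P(b)=\prod_{i:\,x_i\ne b}|x_i-b|. \tag{3}
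$$

An empty product equals 1, and $P(\pm\infty)=\infty$. In particular, $P(b)>0$ for every $b$.

**Definition 2 (mode-myriad set).** Let $\mathcal M$ be the set of most repeated sample values, that is, the maximizers of $r$. The mode-myriad set $\mathcal M_0$ consists of the minimizers of $P$ over $\mathcal M$.

In [1], the mode-myriad is defined as $\lim_{k\to0}\hat\beta_k$ and then identified with a minimizer of $P$ over $\mathcal M$. We do not assume this identification; it is Property 1 below.

## 3. THE SELECTION PRINCIPLE: ONE INEQUALITY FOR BOTH LIMITS

Both estimators minimize a product with one factor for each observation. The following proposition isolates the two features of the factors that matter.

**Proposition 1 (selection principle).** *Let $d_\tau:\mathbb R\to(0,\infty)$, $0<\tau\le1$, satisfy*

*(i) $d_\tau(x)\ge d_\tau(0)$ for all $x$;*

*(ii) $d_\tau(x)\to|y|$ as $(\tau,x)\to(0,y)$, for every nonzero $y\in[-\infty,\infty]$.*

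*If $\beta_\tau$ is a global minimizer of $H_\tau(\beta)=\prod_{i=1}^N d_\tau(x_i-\beta)$, then $\operatorname{dist}(\beta_\tau,\mathcal M_0)\to0$ as $\tau\to0$.*

*Proof.* Put $\varepsilon=d_\tau(0)$. By (i) and (ii), $\limsup_{\tau\to0}\varepsilon\le|y|$ for every $y\neq0$, so $\varepsilon\to0$.

Suppose that $\beta_\tau\to b\in[-\infty,\infty]$ along a sequence $\tau\to0$. By compactness of $[-\infty,\infty]$, it suffices to show that $b\in\mathcal M_0$. Fix $a\in\mathcal M_0$. By (i) and minimality,

$$
\varepsilon^{r(b)}\prod_{i:\,x_i\ne b}d_\tau(x_i-\beta_\tau)
\;\le\;H_\tau(\beta_\tau)\;\le\;H_\tau(a)
\;=\;\varepsilon^{r(a)}\prod_{i:\,x_i\ne a}d_\tau(x_i-a). \tag{4}
$$

By (ii), the two displayed products tend to $P(b)>0$ and $P(a)<\infty$, respectively. Divide by $\varepsilon^{r(b)}$ and pass to the limit. If $r(b)<r(a)$, we get $P(b)\le0$, which is impossible. Hence $r(b)=r(a)$, and we get $P(b)\le P(a)$. Thus $b\in\mathcal M_0$. □

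**Property 1 (mode property).** *As $k\to0$, $\operatorname{dist}(\hat\beta_k,\mathcal M_0)\to0$.*

*Proof.* Apply Proposition 1 to $d_k(x)=\sqrt{k^2+x^2}$. □

## 4. OPTIMALITY OF THE MODE-MYRIAD IN VERY IMPULSIVE NOISE

### 4.1. The stable density as an average

To apply Proposition 1 to the stable likelihood, we remove the cancellation from (1). Define

$$
K(u)=\frac2\pi\,\frac{1-\cos u}{u^2},\qquad
h_\alpha(s)=(1-\alpha)\,se^{-s}+\alpha\,s^2e^{-s}. \tag{5}
$$

The Fejér kernel $K$ is nonnegative and has integral 1 over $(0,\infty)$. For $0\le\alpha\le1$ and $s>0$ we have $0<h_\alpha(s)\le1$, because both $se^{-s}$ and $s^2e^{-s}$ lie in $(0,1]$.

**Proposition 2 (Pólya's representation).** *For $0<\alpha\le1$ and $x\ne0$,*

$$
f_\alpha(x)=\frac{\alpha}{2|x|}\,J_\alpha(x),\qquad
J_\alpha(x)=\int_0^\infty h_\alpha\big(\gamma(u/|x|)^\alpha\big)K(u)\,du. \tag{6}
$$

*Proof.* We may take $x>0$. Integrating (1) by parts twice gives

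$$
\pi f_\alpha(x)=-\int_0^\infty\phi'(t)\frac{\sin tx}{x}\,dt
=\int_0^\infty\phi''(t)\frac{1-\cos tx}{x^2}\,dt. \tag{7}
$$

The boundary terms vanish, since $\phi$ and $\phi'$ tend to 0 at infinity, while $\phi(t)\le1$ and $\phi'(t)=O(t^{\alpha-1})$ at the origin. Direct differentiation gives $\phi''(t)=\alpha t^{-2}h_\alpha(\gamma t^\alpha)$. Substituting $u=tx$ yields (6). □

In particular, $0<J_\alpha\le1$. Thus $f_\alpha$ is positive and vanishes at infinity, so $T_{\alpha,\gamma}$ exists for $0<\alpha\le1$.

### 4.2. The limit of the maximum likelihood estimator

We can now prove the theorem of Gonzalez and Arce.

**Proposition 3 (main result).** *For every sample $x_1,\dots,x_N$, every fixed $\gamma>0$, and every choice of the maximizers $T_{\alpha,\gamma}$,*

$$
\lim_{\alpha\to0}\operatorname{dist}(T_{\alpha,\gamma},\mathcal M_0)=0. \tag{8}
$$

*In particular, whenever the minimizer on the right below is unique,*

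$$
\lim_{\alpha\to0}T_{\alpha,\gamma}
=\lim_{k\to0}\hat\beta_k
=\arg\min_{b\in\mathcal M}\prod_{i:\,x_i\ne b}|x_i-b|. \tag{9}
$$

*Proof.* Let $c=\gamma e^{-\gamma}$ and $d_\alpha=c\alpha/(2f_\alpha)$, so that $T_{\alpha,\gamma}$ minimizes $\prod_i d_\alpha(x_i-\beta)$. Condition (i) of Proposition 1 is (2). For condition (ii), formula (6) gives

$$
d_\alpha(x)=\frac{c|x|}{J_\alpha(x)}\ge c|x|\qquad(x\neq0). \tag{10}
$$

This settles $y=\pm\infty$. If $(\alpha,x)\to(0,y)$ with $y$ finite and nonzero, then $(u/|x|)^\alpha\to1$ for each $u>0$. The integrand in (6) is bounded by $K$, so dominated convergence gives $J_\alpha(x)\to h_0(\gamma)=c$. Hence $d_\alpha(x)\to|y|$. Proposition 1 now gives (8), and (9) follows from (8) and Property 1. □

*Remark 1.* The other two optimality points in the "α-stable triplet" of [1] are immediate. For $\alpha=1$, the density is proportional to $(\gamma^2+x^2)^{-1}$, so the ML estimators are exactly the myriads with $k=\gamma$. For $\alpha=2$, the ML estimator is the sample mean. Differentiating the logarithm of the myriad cost shows that $\hat\beta_k$ is a weighted mean of the samples, with weights $[1+(x_i-\hat\beta_k)^2/k^2]^{-1}$. It therefore stays within the sample range. The weights then tend to 1 as $k\to\infty$, and $\hat\beta_k$ tends to the sample mean.

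## 5. TWO COMPLEMENTS: TIES AND WEIGHTS

### 5.1. Ties: why the limit must be read as a set

The proof in [1] ends by equating $\lim_{\alpha\to0}T_{\alpha,\gamma}$ with the arg min in (9), without discussing ties in that arg min. Statement (8) gives this conclusion a precise meaning for every sample. One might hope that the first equality in (9) also survives a tie. It can fail even when both limits exist.

**Example 1.** *For the sample $-2,-2,-1,2,2,4$, every fixed $\gamma>0$, and every choice of optimizers,*

$$
\lim_{k\to0}\hat\beta_k=-2,\qquad\lim_{\alpha\to0}T_{\alpha,\gamma}=2. \tag{11}
$$

*Proof.* The nonzero distances from $-2$ to the samples are $1,4,4,6$, and those from $2$ are $2,3,4,4$. Both products equal 96, so $\mathcal M_0=\{-2,2\}$. By Property 1 and (8), it suffices to exclude a sequence along which $\hat\beta_k\to2$ or $T_{\alpha,\gamma}\to-2$.

We write $d_k,H_k$ for the myriad factors and cost, and $d_\alpha,H_\alpha$ for the stable ones. In either family, suppose that the minimizers along a sequence are $a+\delta$, with $a\in\mathcal M_0$ fixed and $\delta\to0$. On both sides of $H_\tau(a+\delta)\le H_\tau(a)$, the product of the four factors with $x_i\ne a$ tends to 96. Together with (i), this gives

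$$
d_\tau(\delta)/d_\tau(0)\to1. \tag{12}
$$

*The myriad.* Suppose that $\hat\beta_k=2+\delta$ with $\delta\to0$. By (12), $\delta=o(k)$. The stationarity equation

$$
\frac{2\delta}{k^2+\delta^2}=\sum_{i:\,x_i\ne2}\frac{x_i-\hat\beta_k}{k^2+(x_i-\hat\beta_k)^2} \tag{13}
$$

has a bounded right side, so $\delta=O(k^2)$. For $a=\pm2$, Taylor's formula gives, uniformly for bounded $\lambda$,

$$
\log H_k(a+\lambda k^2)=\log(96k^2)+k^2Q_a(\lambda)+O(k^4), \tag{14}
$$

where

$$
Q_a(\lambda)=\lambda^2-\lambda\sum_{i:\,x_i\ne a}\frac1{x_i-a}+\frac12\sum_{i:\,x_i\ne a}\frac1{(x_i-a)^2}. \tag{15}
$$

For our sample,

$$
Q_2(\lambda)=\Big(\lambda+\frac16\Big)^2+\frac{31}{144},\qquad
Q_{-2}(\lambda)=\Big(\lambda-\frac56\Big)^2-\frac{17}{144}. \tag{16}
$$

Thus $-2+5k^2/6$ has a smaller cost than $\hat\beta_k$ for small $k$, a contradiction.

*The stable estimator.* For $0\le\alpha\le1$ and real $z$, put

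$$
G_\alpha(z)=-\log\int_0^\infty h_\alpha(\gamma u^\alpha e^{-z})K(u)\,du. \tag{17}
$$

By (10), for $\alpha>0$ and $x\ne0$,

$$
\log d_\alpha(x)=\log(c|x|)+G_\alpha(\alpha\log|x|). \tag{18}
$$

With $s=\gamma u^\alpha e^{-z}$, each $z$-derivative of $h_\alpha(s)$ is a polynomial in $(\alpha,s)$ times $e^{-s}$, and is therefore bounded. The integral in (17) is positive, so dominated convergence shows that $G_\alpha'(z)$ and $G_\alpha''(z)$ are jointly continuous in $(\alpha,z)$. Also, $G_0(z)=z+\gamma e^{-z}-\log\gamma$, whence $G_0''(0)=\gamma$. Cancelling common factors, we obtain

$$
\begin{aligned}
\log\frac{H_\alpha(-2)}{H_\alpha(2)}
&=G_\alpha(0)+G_\alpha(\alpha\log6)-G_\alpha(\alpha\log2)-G_\alpha(\alpha\log3)\\
&=\int_0^{\alpha\log2}\!\int_0^{\alpha\log3}G_\alpha''(p+q)\,dq\,dp\\
&=\big(\gamma\log2\,\log3+o(1)\big)\alpha^2.
\end{aligned} \tag{19}
$$

Now suppose that $T_{\alpha,\gamma}=-2+\delta$ with $\delta\to0$. By (1), $f_\alpha(0)=\Gamma(1+1/\alpha)/(\pi\gamma^{1/\alpha})$, which grows faster than every power of $1/\alpha$. Hence $d_\alpha(0)=o(\alpha^2)$, and (10) and (12) give $\delta=o(\alpha^2)$.

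By (18), the derivative of $\log d_\alpha$ is bounded on compact subsets of $\mathbb R\setminus\{0\}$, uniformly in $\alpha$. Using this for the four factors with $x_i\neq-2$, and (i) for the other two, we get

$$
\log H_\alpha(T_{\alpha,\gamma})\ge\log H_\alpha(-2)-o(\alpha^2). \tag{20}
$$

By (19), the right side exceeds $\log H_\alpha(2)$ for small $\alpha$, again a contradiction. □

### 5.2. Weights

Given weights $w_1,\dots,w_N>0$, the weighted estimators of [1, Section 5] are obtained by replacing each residual $x_i-\beta$ with $\sqrt{w_i}\,(x_i-\beta)$.

**Property 2 (weighted limits).** *For fixed positive weights and fixed $\gamma>0$, Property 1 and statement (8) hold for the weighted estimators, with $\mathcal M_0$ replaced by the set of minimizers over $\mathcal M$ of*

$$
P_{\mathbf w}(b)=\prod_{i:\,x_i\ne b}\sqrt{w_i}\,|x_i-b|. \tag{21}
$$

*Proof.* Each weighted factor is at least $d_\tau(0)$, with equality at $\beta=x_i$. Thus (4) holds with the weighted factors, and its two products tend to $P_{\mathbf w}(b)$ and $P_{\mathbf w}(a)$. The rest of the argument is unchanged. □

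## 6. CONCLUSIONS

The myriad with small $k$ and the stable ML estimator with small $\alpha$ follow the same selection rule for one reason: their cost factors are smallest at zero and, after normalization, tend to $|x|$ elsewhere. Inequality (4) turns these two facts into convergence to the mode-myriad set for every fixed sample and dispersion. When that set has more than one point, finer features of the costs come into play, and the two estimators need not make the same choice.
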